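# Sharp Dependence of the Stochastic Value Function on the Time Scale

Claude

*Autonomous unpublished manuscript*

The value function of a stochastic control problem is compared on two arbitrary time scales with the same endpoints, at Hausdorff distance $\delta$. The coefficients and running cost are assumed bounded, Lipschitz in the state and $1/2$-Hölder in time, and the terminal cost is assumed Lipschitz. The two values are shown to differ by at most $C\delta^{1/4}$, and the exponent $1/4$ is optimal. If one time scale has $O(\ell^{-D})$ gaps longer than $\ell$, where $0<D<1$, the exponent becomes $1/(2+2D)$, which is optimal in that class. The bound improves to $C\delta^{1/2}$ when the available triples of drift, covariance and running cost form a convex set, and to $C\delta^{1/2}\log(e/\delta)$ when the noise is uniformly elliptic. The exponent $1/2$ cannot be increased uniformly over either of these two classes.

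## 1. Introduction

The set of times at which a controller may act is part of a stochastic control model. It may mix isolated instants with intervals, and it is seldom known exactly. Clocks are rounded, nearby instants are merged, and short periods of activity are idealized as points. How much can such changes alter the optimal cost?

Hilger's calculus on time scales [1, 2] treats all closed sets of times together, and stochastic dynamic equations in this setting were studied in [3]. Deterministic dynamic programming on time scales was developed in [4–6]. Zhu and Jia [7] derived the stochastic optimality principle and, for smooth value functions, the Hamilton–Jacobi–Bellman (HJB) equation. They end by observing that the graininess affects the solution, but they do not estimate this effect.

Continuous dependence on the time scale has been studied for deterministic dynamic equations [8], and the limit of vanishing graininess for deterministic control problems [9]. In stochastic control, convergence of time discretizations is proved in [10]. For controls that are constant on the steps of a uniform grid, Krylov [11] obtained an error of order $1/6$ in the step. Jakobsen, Picarelli and Reisinger [12] improved this to $1/4$; see also the recent work [13]. These control results compare a fine time scale with an interval. They give no small bound for two time scales that are close to each other but far from an interval.

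The purpose of this paper is to determine the modulus of continuity of the value on the whole space of time scales with given endpoints. We work under the boundedness and Lipschitz assumption (H) of Section 3, with no regularity in the control variable. Let $\delta$ be the Hausdorff distance between $\mathbb S$ and $\mathbb T$, and let $N_{\mathbb S}(\ell)$ count the gaps of $\mathbb S$ longer than $\ell$. Theorem 1 states that
$$\|V_{\mathbb S}-V_{\mathbb T}\|_\infty\le C\inf_{\ell>0}\big(\delta+\ell+\delta N_{\mathbb S}(\ell)\big)^{1/2}\le C'\delta^{1/4}.$$
When $\mathbb S$ is an interval, the first bound has order $1/2$. The exponent $1/4$ here is therefore of a different nature from that in [12], and Theorem 3 shows that it is attained. It arises because many very short windows of action can add up to a useful amount of fine control. Theorem 2 shows that this effect needs both nonconvexity and degenerate noise: convexity restores the exponent $1/2$, and uniform ellipticity restores it up to a logarithm.

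The proof has three parts. First, we transfer a control to a nearby time scale, where it becomes a mixture of controls that is almost pure on each long gap. Second, we remove the mixtures on short gaps by an exact Fourier identity. Third, in the elliptic case, we bound the error on long gaps by a Duhamel formula along each realized sequence of controls. We borrow Krylov's idea of shaking the coefficients and mollifying [11, 14]. We also use the completion of a martingale to deterministic variance, which is familiar from martingale central limit theorems [15].

Section 2 contains the notation and two lemmas. Section 3 states the control problem and proves the upper bounds. Section 4 gives the examples that establish sharpness.

## 2. Preliminaries

Throughout, a time scale is a closed set $\mathbb T\subset[0,1]$ containing $0$ and $1$. Its *gaps* are the components of $[0,1]\setminus\mathbb T$. The number $N_{\mathbb T}(\ell)$ of gaps of length greater than $\ell$ is at most $1/\ell$. We write $[t]_{\mathbb T}=\max(\mathbb T\cap[0,t])$. The Hausdorff distance $d_H$ between two time scales is at most $1/2$.

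Let $W$ be a multidimensional Brownian motion on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ satisfying the usual conditions.

**Definition 1** (see [3]). For a bounded progressively measurable process $\phi$ on $\mathbb T$, set
$$\int_0^t\phi(s)\,\Delta s=\int_0^t\phi([s]_{\mathbb T})\,ds,\qquad \int_0^t\phi(s)\,\Delta W(s)=\int_0^t\phi([s]_{\mathbb T})\,dW(s).$$
We use these formulas for all $t\in[0,1]$.

**Lemma 1.** *If $d_H(\mathbb S,\mathbb T)\le\delta$, then for every $\ell>0$,*
$$\int_0^1\big|[t]_{\mathbb S}-[t]_{\mathbb T}\big|\,dt\le4\delta,\qquad N_{\mathbb T}(\ell+2\delta)\le N_{\mathbb S}(\ell).$$

*Proof.* The integral is the area of the set of pairs $s\le t$ for which $[s,t]$ meets exactly one of the two time scales. If $[s,t]$ meets only $\mathbb T$, it lies in a gap $(s',t')$ of $\mathbb S$, and $s\le s'+\delta$ or $t\ge t'-\delta$. Such pairs have area at most $2\delta(t'-s')$. Summing over the gaps and exchanging the time scales gives the first bound.

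If $(t,t')$ is a gap of $\mathbb T$ longer than $\ell+2\delta$, then $(t+\delta,t'-\delta)$ lies in a gap of $\mathbb S$ longer than $\ell$. If a later such gap of $\mathbb T$ led to the same gap of $\mathbb S$, that gap would contain $[t'-\delta,t'+\delta]$. This is impossible because $t'\in\mathbb T$. $\square$

Fix $d\ge1$ and $K\ge1$. Unless stated otherwise, constants $C$ depend only on $d$ and $K$. A *characteristic* is a triple $c=(\alpha,\Sigma,\gamma)$ consisting of a vector in $\mathbb R^d$, a symmetric matrix and a number, with $|\alpha|\le K$, $0\le\Sigma\le K^2I$ and $|\gamma|\le K$. Let $g^c_\mu$ be the Gaussian law $N(\mu\alpha,\mu\Sigma)$, and put
$$G^c_\mu f(y)=\int f(y+z)\,g^c_\mu(dz),\qquad P^c_\mu f=\mu\gamma+G^c_\mu f,\qquad \mathcal L^c=\alpha\cdot D+\tfrac12\operatorname{tr}(\Sigma D^2).$$
For smooth $f$ with bounded derivatives and $c_s=c+s(c'-c)$, the Gaussian interpolation formula reads
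$$\frac{d}{ds}G^{c_s}_\mu f=\mu(\mathcal L^{c'}-\mathcal L^c)G^{c_s}_\mu f.\tag{1}$$

We need a special mollifier. Let $q=d+3$, and let $\varphi\ne0$ be a real even Schwartz function whose Fourier transform is supported in $|\xi|\le1/2$. Let $\eta$ be the probability density proportional to $\varphi^2*(1+|\cdot|)^{-q}$. It is even, its derivatives are integrable, and its Fourier transform is supported in $|\xi|\le1$. Since $1+|z+z'|\le(1+|z|)(1+|z'|)$, it is bounded above and below by positive multiples of $(1+|z|)^{-q}$. Hence $\eta_\rho=\rho^{-d}\eta(\cdot/\rho)$ satisfies
$$\eta_\rho(z+z')\le C(1+|z'|/\rho)^q\,\eta_\rho(z),\qquad\int|z|^2\eta_\rho(z)\,dz\le C\rho^2.\tag{2}$$

**Lemma 2.** *There is $\kappa=\kappa(d,K)\in(0,1]$ with the following property. Let $0<\varepsilon\le1$ and $0<\mu\le\kappa\varepsilon^2$. Let $(c_u)$ be a measurable family of characteristics with mean $\bar c$ under a probability measure $\pi(du)$. Then there are jointly measurable probability densities $\eta^u\le2\eta_\varepsilon$ such that*
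$$\int\eta^u\,\pi(du)=\eta_\varepsilon,\qquad\int\eta^u*g^{c_u}_\mu\,\pi(du)=\eta_\varepsilon*g^{\bar c}_\mu.\tag{3}$$

*Proof.* The characteristic function of $g_\mu^{c_u}$ at $\xi/\varepsilon$ is $e^{\psi_u(\xi)}$, where
$$\psi_u(\xi)=i\frac{\mu}{\varepsilon}\,\alpha_u\cdot\xi-\frac{\mu}{2\varepsilon^2}\,\xi\cdot\Sigma_u\xi .$$
These polynomials have coefficients bounded by $C\kappa$, and their mean $\bar\psi$ corresponds to $\bar c$. The function $F(w)=w/(e^w-1)$ is analytic near $0$, with $F(0)=1$. For small $\kappa$, define on $|\xi|\le2$
$$\Phi_u=\frac{F(\psi_u-\bar\psi)}{\int F(\psi_{u'}-\bar\psi)\,\pi(du')}.$$
The product $F(\psi_u-\bar\psi)(e^{\psi_u}-e^{\bar\psi})=e^{\bar\psi}(\psi_u-\bar\psi)$ has mean zero. Therefore
$$\int\Phi_u\,\pi(du)=1,\qquad\int\Phi_ue^{\psi_u}\,\pi(du)=e^{\bar\psi}.\tag{4}$$
Moreover, $\Phi_u(0)=1$, $\Phi_u(-\xi)=\overline{\Phi_u(\xi)}$, and $\|\Phi_u-1\|_{C^j}\le C_j\kappa$ for each $j$.

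Take a smooth real even cutoff $\chi$, equal to $1$ on $|\xi|\le1$ and supported in $|\xi|<2$. Let $k_u$ be the function with $\int e^{i\xi\cdot z}k_u(z)\,dz=\chi(\xi)(\Phi_u(\xi)-1)$. It is real, has integral zero, and satisfies $|k_u(z)|\le C\kappa(1+|z|)^{-q-d-1}$. By (2), $|k_u*\eta|\le C\kappa\eta\le\eta$ for small $\kappa$. Thus $\eta+k_u*\eta$ is a probability density bounded by $2\eta$, with characteristic function $\Phi_u\hat\eta$. Let $\eta^u$ be its rescaling by $\varepsilon$. Then (3) follows from (4). $\square$

## 3. Problem Statement and Main Results

Let $U$ be a nonempty measurable space. A control on $\mathbb T$ is a progressively measurable $U$-valued process, extended to $[0,1]$ by $u(t)=u([t]_{\mathbb T})$. As in [7], the state equation in $\mathbb R^d$, the cost and the value are
$$\Delta X(s)=a(s,X(s),u(s))\,\Delta s+b(s,X(s),u(s))\,\Delta W(s),\qquad X(0)=x,$$
$$J_{\mathbb T}(x;u)=E\Big[\int_0^1r(s,X(s),u(s))\,\Delta s+h(X(1))\Big],\qquad V_{\mathbb T}(x)=\inf_uJ_{\mathbb T}(x;u).$$
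The following assumption is always in force. Matrices carry the Frobenius norm.

**(H)** The function $h$ is $K$-Lipschitz. Each $\phi\in\{a,b,r\}$ is measurable on $[0,1]\times\mathbb R^d\times U$, is bounded by $K$, and satisfies
$$|\phi(t,x,u)-\phi(t',x',u)|\le K\big(|x-x'|+|t-t'|^{1/2}\big).$$

Under (H), Picard iteration gives a unique state process. Also $E|X(t)-X(t')|^2\le C|t-t'|$ and $|V_{\mathbb T}-h|\le C$. Write $c(t,x,u)=(a,bb^\top,r)(t,x,u)$. We shall also consider two optional conditions.

**(C)** For every $(t,x)$, the set $\{c(t,x,u):u\in U\}$ is convex.

**(E)** There is $\nu>0$ such that $bb^\top\ge\nu I$ everywhere.

Conditions of type (C) are standard in the existence theory of optimal controls [16].

We first work on a finite time scale $\mathbb G=\{0=s_0<\dots<s_n=1\}$, with steps $\mu_k=s_{k+1}-s_k$. For a probability measure $\pi$ on $U$, put
$$c_k(x,\pi)=\int c(s_k,x,u)\,\pi(du),\qquad P_k^{x,\pi}=P^{c_k(x,\pi)}_{\mu_k}.$$
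We identify $u\in U$ with the Dirac mass at $u$. Given nonempty sets $\Pi_k$ of probability measures on $U$, define
$$v^\Pi_n=h,\qquad v^\Pi_k(x)=\inf_{\pi\in\Pi_k}\big(P_k^{x,\pi}v^\Pi_{k+1}\big)(x).$$
We use two choices of $\Pi$.

- When $\Pi_k$ consists of the Dirac masses, the solution is denoted by $v_k$.
- When $\Pi_k$ consists of the *$\delta$-relaxed* measures, the solution is denoted by $v_k^\delta$. These are the measures
$$\pi=(1-\theta)u+\theta\pi',\qquad u\in U,\quad 0\le\theta\le1,\quad\theta\mu_k\le2\delta,\tag{5}$$
where $\pi'$ is any probability measure.

Given $0<\varepsilon\le1$, write $\omega(z)=\varepsilon+|z|^2/\varepsilon$. Note that $|z|\le\omega(z)$.

**Lemma 3.** *There is $L=L(K)\ge K$ such that the following hold for every $\mathbb G$ and $\Pi$.*

*(i) Each $v_k^\Pi$ is $L$-Lipschitz.*

*(ii) For $\beta>0$ there are feedbacks $\pi_k(\cdot)\in\Pi_k$, constant on the cells of a countable Borel partition of $\mathbb R^d$, with the following property. Let $Y$ be the Markov chain started at $x$ whose $k$th increment has conditional law $g^{c}_{\mu_k}$, where $c=(\alpha_k,\Sigma_k,\gamma_k)=c_k(Y_k,\pi_k(Y_k))$. Then*
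$$E\Big[\sum_k\mu_k\gamma_k+h(Y_n)\Big]\le v_0^\Pi(x)+\beta.$$
*In particular, $V_{\mathbb G}\le v_0$.*

*(iii) For $0<\varepsilon\le1$ there are $L$-Lipschitz functions $w_k$ with $v_k^\Pi-C\varepsilon\le w_k\le v^\Pi_k$ such that*
$$w_k(y)\le P_k^{x',\pi}w_{k+1}(y)+C\mu_k\,\omega(y-x')\qquad(y,x'\in\mathbb R^d,\ \pi\in\Pi_k).\tag{6}$$

*Proof.* Fix $k,x,x',\pi$. Let $\mathbf a(u)$ be $a(s_k,x,u)$ stacked over $a(s_k,x',u)$, and define $\mathbf b(u)$ likewise. Let $(\xi,\xi')$ be Gaussian with mean $\mu_k\int\mathbf a\,d\pi$ and covariance $\mu_k\int\mathbf b\mathbf b^\top d\pi$. Its marginals are the Gaussian laws in $P_k^{x,\pi}$ and $P_k^{x',\pi}$. By (H),
$$|E(\xi-\xi')|\le K\mu_k|x-x'|,\qquad E|\xi-\xi'|^2\le2K^2\mu_k|x-x'|^2.$$
Thus, for every $z$,
$$E|z+\xi-\xi'|^2\le|z|^2+3K^2\mu_k\big(|z|^2+|x-x'|^2\big).\tag{7}$$

Taking $z=x-x'$ shows that $x\mapsto P_k^{x,\pi}v^\Pi_{k+1}(x)$ has Lipschitz constant at most $K\mu_k+(1+3K^2\mu_k)\operatorname{Lip}(v^\Pi_{k+1})$. Backward induction gives (i).

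This Lipschitz bound is uniform in $\pi$. On each cell of a sufficiently fine partition, one measure is therefore $\beta/n$-optimal in the recursion. Summing over $k$ gives (ii). For Dirac masses, the chain is realized by a feedback control on $\mathbb G$.

For (iii), put $\lambda(z)=(\varepsilon^2+|z|^2)^{1/2}$, $A_k=Le^{6K^2(1-s_k)}$, and
$$w_k(y)=\sup_z\{v_k^\Pi(y+z)-A_k\lambda(z)\}.$$
The Lipschitz property and the two bounds on $w_k$ follow from (i). Take $x=y+z$ in (7). Since $|x-x'|^2\le2|z|^2+2|y-x'|^2$, concavity of the square root gives
$$E\lambda(z+\xi-\xi')\le(1+5K^2\mu_k)\lambda(z)+5K^2\mu_k\,\omega(y-x').$$
The running costs in $P_k^{x,\pi}$ and $P_k^{x',\pi}$ differ by at most $K\mu_k(\lambda(z)+\omega(y-x'))$. By definition,
$$v^\Pi_{k+1}(x+\xi)\le w_{k+1}(y+\xi')+A_{k+1}\lambda(z+\xi-\xi').$$
Since $A_{k+1}(1+5K^2\mu_k)+K\mu_k\le A_k$, we obtain
$$v_k^\Pi(y+z)\le P_k^{x',\pi}w_{k+1}(y)+A_k\lambda(z)+C\mu_k\,\omega(y-x').$$
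Subtracting $A_k\lambda(z)$ and taking the supremum over $z$ proves (6). $\square$

We can now transfer controls from an arbitrary time scale to $\mathbb G$.

**Proposition 1.** *If $0<\delta\le1$ and $d_H(\mathbb G,\mathbb T)\le\delta$, then $v_0^\delta\le V_{\mathbb T}+C\sqrt\delta$.*

*Proof.* Fix $x$ and a control $u$ on $\mathbb T$, with state $X$. Enlarge the space by independent Brownian increments on $[-\delta,0]$. At negative times, let $X=x$ and let $u$ be a fixed element of $U$. Put
$$\tau_k=s_k-\delta,\qquad\tau_k^*=\min(\tau_k+2\delta,\tau_{k+1}).$$
The set $\mathbb T$ has no point $t$ with $s_k+\delta<t<s_{k+1}-\delta$. Hence $u(t)=u(\tau_k^*)$ on $[\tau_k^*,\tau_{k+1})$.

Let $\pi_k$ be the normalized occupation measure of $u$ on $[\tau_k,\tau_{k+1})$. It follows that $\pi_k$ has the form (5), and that $(\alpha_k,\Sigma_k,\gamma_k)=c_k(X(\tau_k),\pi_k)$ is $\mathcal F_{\tau_k^*}$-measurable.

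Define $\tilde X(-\delta)=x$ and, on $[\tau_k,\tau_{k+1}]$,
$$d\tilde X(t)=a(s_k,X(\tau_k),u(t))\,dt+b(s_k,X(\tau_k),u(t))\,dW(t).$$
For $t\ge0$ in $[\tau_k,\tau_{k+1})$ we have $s_k=[t+\delta]_{\mathbb G}$. Thus, for $\phi\in\{a,b,r\}$,
$$E\big|\phi(s_k,X(\tau_k),u(t))-\phi([t]_{\mathbb T},X([t]_{\mathbb T}),u(t))\big|^2\le C\big(\delta+|[t+\delta]_{\mathbb G}-[t]_{\mathbb T}|\big).$$
The right side has integral at most $C\delta$ over $[0,1-\delta]$. This follows from Lemma 1 and the bound $\int_0^{1-\delta}([t+\delta]_{\mathbb G}-[t]_{\mathbb G})\,dt\le\delta$. The two remaining end intervals have length $\delta$. By Itô's isometry,
$$E|\tilde X(\tau_k)-X(\tau_k)|^2\le C\delta,\qquad E\Big[\sum_k\mu_k\gamma_k+h(\tilde X(\tau_n))\Big]\le J_{\mathbb T}(x;u)+C\sqrt\delta.\tag{8}$$

Let $M_k$ be the increment of the martingale part of $\tilde X$ over $[\tau_k,\tau_k^*]$, and let $Q_k$ be its quadratic variation matrix. Then $Q_k\le\vartheta I$, where $\vartheta=2K^2\delta$. Take a standard Gaussian vector $\zeta$ independent of everything else, and set
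$$Z_k=M_k+(\vartheta I-Q_k)^{1/2}\zeta,\qquad Y_k=\tilde X(\tau_k)+Z_k.$$
We have
$$E[e^{i\xi\cdot Z_k}\mid\mathcal F_{\tau_k}]=e^{-\vartheta|\xi|^2/2}\,E[e^{i\xi\cdot M_k+\xi\cdot Q_k\xi/2}\mid\mathcal F_{\tau_k}]=e^{-\vartheta|\xi|^2/2},$$
because the exponential local martingale involved is bounded. So $Y_k$ has the law of $\tilde X(\tau_k)+\sqrt\vartheta\,\zeta$.

Now condition on $\mathcal F_{\tau_k^*}$, and add to $Y_k$ an independent $N(\mu_k\alpha_k,\mu_k\Sigma_k)$ vector. The sum is conditionally Gaussian, with mean $\tilde X(\tau_k)+M_k+\mu_k\alpha_k$ and covariance $\vartheta I-Q_k+\mu_k\Sigma_k$. This is also the conditional law of $\tilde X(\tau_{k+1})+\sqrt\vartheta\,\zeta$, since the coefficients of $\tilde X$ are constant on $[\tau_k^*,\tau_{k+1})$.

Take $w_k$ from Lemma 3(iii) for the $\delta$-relaxed problem, with $\varepsilon=\sqrt\delta$. Apply (6) with $y=Y_k$, $x'=X(\tau_k)$ and $\pi=\pi_k$. By (8), $E\,\omega(Y_k-X(\tau_k))\le C\sqrt\delta$. The two identities in law give
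$$Ew_k(\tilde X(\tau_k)+\sqrt\vartheta\,\zeta)\le\mu_kE\gamma_k+Ew_{k+1}(\tilde X(\tau_{k+1})+\sqrt\vartheta\,\zeta)+C\mu_k\sqrt\delta.$$
Sum over $k$, and use (8) and the bounds on $w_0$ and $w_n$. This yields $v_0^\delta(x)\le J_{\mathbb T}(x;u)+C\sqrt\delta$. $\square$

It remains to compare $v_0^\delta$ with $v_0$. The next lemma disposes of the short steps.

**Lemma 4.** *For $0<\varepsilon\le1$ there are smooth functions $f_k$ with bounded derivatives, satisfying $|f_k-v_k|\le C\varepsilon$, $|Df_k|\le L$ and $|D^2f_k|\le C/\varepsilon$, such that*
$$f_k(y)\le P_k^{x',\pi}f_{k+1}(y)+C_0\mu_k\,\omega(y-x')\qquad(y,x'\in\mathbb R^d)\tag{9}$$
*whenever $\pi$ is a Dirac mass or $\mu_k\le\kappa\varepsilon^2$. Here $C_0=C_0(d,K)$.*

*Proof.* Take $w_k$ from Lemma 3(iii) for Dirac masses, and put $f_k=\eta_\varepsilon*w_k$. The bounds on $f_k$ follow from the properties of $\eta$. For a Dirac mass, (9) follows by convolving (6) with $\eta_\varepsilon$ and using (2).

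If $\mu_k\le\kappa\varepsilon^2$, apply Lemma 2 to $c_u=c(s_k,x',u)$. Write (6) at the point $y+z$ with control $u$, and integrate against $\eta^u(z)\,dz\,\pi(du)$. By (3), the left side becomes $f_k(y)$ and the first term on the right becomes $P_k^{x',\pi}f_{k+1}(y)$. The last term is bounded using $\eta^u\le2\eta_\varepsilon$ and (2). $\square$

**Proposition 2.** *For $\delta>0$ and $0<\varepsilon\le1$,*
$$v_0\le v_0^\delta+C\big(\varepsilon+\delta N_{\mathbb G}(\kappa\varepsilon^2)/\varepsilon\big).$$

*Proof.* For $\pi$ as in (5), we have $|c_k(y,\pi)-c_k(y,u)|\le C\theta$. By (1) and Lemma 4,
$$|P_k^{y,\pi}f_{k+1}-P_k^{y,u}f_{k+1}|\le C\theta\mu_k/\varepsilon\le C\delta/\varepsilon.$$
Together with (9), this gives, for every $\delta$-relaxed $\pi$,
$$f_k(y)\le P_k^{y,\pi}f_{k+1}(y)+C_0\mu_k\varepsilon+(C\delta/\varepsilon)\mathbf 1_{\{\mu_k>\kappa\varepsilon^2\}}.$$
The assertion follows by backward induction. $\square$

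With nondegenerate noise, the long steps can be treated much more efficiently.

**Proposition 3.** *Assume (E). There are $C,\delta_0>0$, depending only on $d,K,\nu$, such that for $0<\delta\le\delta_0$,*
$$v_0\le v_0^\delta+C\sqrt\delta\,\log(e/\delta).$$

*Proof.* Put $\Lambda=\log(e/\delta)$ and $\varepsilon=A\sqrt\delta\,\Lambda$, where $A\ge2/\sqrt\kappa$ will be fixed at the end. We then choose $\delta_0\le1$ so that $\varepsilon\le1$. Until $A$ is fixed, constants may depend on $\nu$ but not on $A$. Call $k$ *long* if $\mu_k>\kappa\varepsilon^2$, and *short* otherwise. Note that $\kappa\varepsilon^2\ge4\delta$.

Fix $x$. Take a chain $Y$ from Lemma 3(ii) for the $\delta$-relaxed problem, with cost $J$, controls $\pi_k=\pi_k(Y_k)$ and natural filtration $\mathcal H_k$. It suffices to prove $v_0(x)\le J+C\varepsilon$, so we may assume $J\le v_0(x)$. On each cell of the partition, fix a decomposition $\pi_k=(1-\theta_k)u_k+\theta_k\pi'_k$ as in (5). For long $k$, we have $\theta_k\le1/2$.

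With $f_k$ from Lemma 4, define random functions on $\mathbb R^d$ by
$$p_k=C_0\mu_k\,\omega(\cdot-Y_k),\qquad R_k^\pi=P_k^{Y_k,\pi}f_{k+1}-f_k+p_k.$$
For short $k$, put $\pi_k^\circ=\pi_k$ and $e_k=0$. For long $k$, put $\pi_k^\circ=u_k$ and
$$e_k=P_k^{Y_k,\pi_k}f_{k+1}-\int P_k^{Y_k,u}f_{k+1}\,\pi_k(du).$$
Write $R_k=R_k^{\pi_k^\circ}$. For long $k$, we have $R_k^{\pi_k}=\int R_k^u\,\pi_k(du)+e_k$. So (9) gives, for every $k$,
$$R_k\ge0,\qquad R_k^{\pi_k}\ge\tfrac12R_k+e_k.\tag{10}$$
We shall estimate each of the following quantities by the other:
$$\Gamma(z)=E\sum_kR_k(Y_k+z),\qquad\Xi(z)=E\sum_k|e_k(Y_k+z)|.$$

*Step 1: a bound for $\Gamma$.* By the definition of the chain, the following sum telescopes:
$$E\sum_kR_k^{\pi_k}(Y_k+z)=E\Big[\sum_k\mu_k\gamma_k+f_n(Y_n+z)\Big]-f_0(x+z)+C_0\,\omega(z).$$
By (10) and Lemma 4,
$$\tfrac12\Gamma(z)\le J-v_0(x)+C\omega(z)+\Xi(z).\tag{11}$$
The function $\Xi$ is bounded because the $f_k$ are Lipschitz. Hence $\Gamma^*=\sup_z\Gamma(z)/\omega(z)$ is finite.

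*Step 2: a pathwise bound for $e_k$.* Let $k$ be long, and write $c_u=c_k(Y_k,u)$ and $\bar c=c_k(Y_k,\pi_k)$. Expand $G^{c_u}_{\mu_k}$ to second order about $\bar c$, using (1). The linear terms and the running costs cancel on averaging. Thus $e_k=S_kf_{k+1}$, where
$$S_k=-\mu_k^2\int\!\!\int_0^1(1-s)(\mathcal L^{c_u}-\mathcal L^{\bar c})^2\,G_{\mu_k}^{\bar c+s(c_u-\bar c)}\,ds\,\pi_k(du).$$
Furthermore,
$$\mu_k^2\int|c_u-\bar c|^2\,\pi_k(du)\le C\theta_k\mu_k^2\le C\delta\mu_k.\tag{12}$$

For $k<j\le n$, let $G_{kj}$ be the product over $k<i<j$ of the linear parts of $P_i^{Y_i,\pi_i^\circ}$. For each realization of the chain, this is averaging against a Gaussian law. By definition, $f_j=P_j^{Y_j,\pi_j^\circ}f_{j+1}+p_j-R_j$. Iterate this identity and apply $S_k$, which annihilates constants. For each realization, we obtain
$$e_k=S_kG_{kn}f_n+\sum_{k<j<n}S_kG_{kj}(p_j-R_j).\tag{13}$$

Let $\rho_{kj}$ be the smallest number $\rho=2^{-i}$, $i\ge0$, with $\rho^2\ge s_j-s_k$. It belongs to the set $\mathcal D$ of such dyadic numbers exceeding $\sqrt\kappa\,\varepsilon$. This set has at most $C\Lambda$ elements.

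Put $\rho=\rho_{kj}$. The kernel of $S_kG_{kj}$ is a superposition of derivatives of orders two to four of Gaussian densities, with total weight controlled by (12). These densities have means of norm at most $K\rho^2$. By (E), their covariances lie between $\nu\rho^2I/4$ and $K^2\rho^2I$. Each such derivative is bounded by $C\rho^{-4}\eta_\rho$. The kernel is therefore bounded by $C\delta\mu_k\rho^{-4}\eta_\rho$, and it has integral zero. Since $f_n$ is Lipschitz and $R_j,p_j\ge0$, (13) implies
$$|e_k(y)|\le C\delta\mu_k\Big[\rho_{kn}^{-3}+\sum_{k<j<n}\rho_{kj}^{-4}\,\big(\eta_{\rho_{kj}}*(R_j+p_j)\big)(y)\Big].\tag{14}$$

*Step 3: a bound for $\Xi$.* The chain has the law of an Itô process with bounded coefficients, sampled on $\mathbb G$. The Burkholder–Davis–Gundy inequality gives
$$E\Big[\max_{j>k:\ s_j-s_k\le\rho^2}|Y_j-Y_k|^q\,\Big|\,\mathcal H_k\Big]\le C\rho^q.$$
Apply Markov's inequality and a union bound over $\mathcal D$. For a large constant $C_1$, the event
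$$\Omega_k=\{|Y_j-Y_k|^q\le C_1\Lambda\rho_{kj}^q\text{ for all }j>k\}$$
then satisfies $\mathbb P(\Omega_k\mid\mathcal H_k)\ge1/2$.

Take $y=Y_k+z$ in (14). On $\Omega_k$, (2) lets us replace this point by $Y_j+z$ in the $j$th term, at the price of a factor $C\Lambda$. Since $e_k(Y_k+z)$ is $\mathcal H_k$-measurable,
$$\begin{aligned}E|e_k(Y_k+z)|&\le2E\big[\mathbf 1_{\Omega_k}|e_k(Y_k+z)|\big]\\&\le C\delta\mu_k\Big[\rho_{kn}^{-3}+\Lambda\sum_{k<j<n}\rho_{kj}^{-4}\,E\big(\eta_{\rho_{kj}}*(R_j+p_j)\big)(Y_j+z)\Big].\end{aligned}$$
For fixed $j$ and $\rho$, the steps $\mu_k$ with $\rho_{kj}=\rho$ add up to at most $\rho^2$. Summing over the long $k$ and using (2), we find
$$\begin{aligned}\Xi(z)&\le C\delta\sum_{\rho\in\mathcal D}\Big[\rho^{-1}+\Lambda\rho^{-2}\big(\eta_\rho*(\Gamma+C_0\omega)\big)(z)\Big]\\&\le\frac{C\delta}\varepsilon+C\delta\Lambda(1+\Gamma^*)\sum_{\rho\in\mathcal D}\Big(\frac{\omega(z)}{\rho^2}+\frac1\varepsilon\Big)\\&\le C_2\,\frac{\delta\Lambda^2}{\varepsilon^2}\,(1+\Gamma^*)\,\omega(z).\end{aligned}$$

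Here $\delta\Lambda^2/\varepsilon^2=A^{-2}$. Fix $A$ so that $C_2A^{-2}\le1/4$. Since $J\le v_0(x)$, (11) gives $\Gamma^*/2\le C+(1+\Gamma^*)/4$. Hence $\Gamma^*\le C$ and $\Xi(0)\le C\varepsilon$. Finally, (11) at $z=0$ and $\Gamma(0)\ge0$ give $v_0(x)\le J+C\varepsilon$. $\square$

We now obtain the main results. In both, $\mathbb S$ and $\mathbb T$ are arbitrary time scales with $\delta=d_H(\mathbb S,\mathbb T)>0$.

**Theorem 1.** *Under (H),*
$$\|V_{\mathbb S}-V_{\mathbb T}\|_\infty\le C\inf_{\ell>0}\big(\delta+\ell+\delta N_{\mathbb S}(\ell)\big)^{1/2}.\tag{15}$$
*In particular, $\|V_{\mathbb S}-V_{\mathbb T}\|_\infty\le C\delta^{1/4}$. If $N_{\mathbb S}(\ell)\le M\ell^{-D}$ for $0<\ell\le1$, where $0\le D\le1$, then*
$$\|V_{\mathbb S}-V_{\mathbb T}\|_\infty\le C(1+M)^{1/2}\,\delta^{1/(2+2D)}.$$

*Proof.* Choose a finite time scale $\mathbb G\subset\mathbb S$ with $d_H(\mathbb G,\mathbb S)\le\delta$. A control on $\mathbb G$ is also a control on $\mathbb S$. At time $t$, the mean square difference of the resulting coefficients and running costs is at most
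$$C\sup_{s\le t}E|X^{\mathbb S}(s)-X^{\mathbb G}(s)|^2+C\big|[t]_{\mathbb S}-[t]_{\mathbb G}\big|.$$
Lemma 1 and Gronwall's inequality give $V_{\mathbb S}\le V_{\mathbb G}+C\sqrt\delta$. Since $d_H(\mathbb G,\mathbb T)\le2\delta\le1$, Lemma 3(ii) and Proposition 1 yield
$$V_{\mathbb S}-V_{\mathbb T}\le v_0-v_0^{2\delta}+C\sqrt\delta.\tag{16}$$
The same bound holds for $V_{\mathbb T}-V_{\mathbb S}$, with a finite $\mathbb G\subset\mathbb T$ instead.

In both cases $d_H(\mathbb G,\mathbb S)\le2\delta$, so $N_{\mathbb G}(\ell+4\delta)\le N_{\mathbb S}(\ell)$ by Lemma 1. Put
$$\varepsilon^2=(\ell+4\delta)/\kappa+\delta N_{\mathbb S}(\ell).$$
If $\varepsilon\le1$, Proposition 2 bounds the right side of (16) by $C\varepsilon$. If $\varepsilon>1$, we use the fact that both values are within $C$ of $h$. This proves (15). The other assertions follow with $\ell=\delta^{1/2}$ and $\ell=\delta^{1/(1+D)}$. $\square$

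**Theorem 2.** *Under (H) and (C),*
$$\|V_{\mathbb S}-V_{\mathbb T}\|_\infty\le C(d,K)\,\delta^{1/2}.$$
*Under (H) and (E),*
$$\|V_{\mathbb S}-V_{\mathbb T}\|_\infty\le C(d,K,\nu)\,\delta^{1/2}\log(e/\delta).$$

*Proof.* The mean of a bounded random vector with values in a finite-dimensional convex set lies in that set. Under (C), each $c_k(x,\pi)$ therefore equals $c(s_k,x,u)$ for some $u$. Hence $v_0^{2\delta}=v_0$, and (16) gives the first bound.

Under (E), combine (16) with Proposition 3 when $2\delta\le\delta_0$. For larger $\delta$, the bound follows because both values are within $C$ of $h$. $\square$

**Remark 1.** Whenever the verification argument of [7] identifies a classical solution of the HJB equation with the value function, these theorems estimate the dependence of that solution on the time scale. The proofs need no such smoothness.

**Remark 2.** For $\mathbb S=[0,1]$, we have $N_{\mathbb S}=0$, and (15) is of order $1/2$ in the largest graininess of $\mathbb T$. For uniform grids, this may be compared with the order $1/4$ in [12].

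## 4. Examples

Consider the scalar system $\Delta X=b(u)\,\Delta W$ without running cost, and put $\sigma(u)=|b(u)|$. In the first example the controller can switch the noise off, but cannot make it small and nonzero.

**Proposition 4.** *Suppose that $\sigma$ takes the values $0$ and $\sigma_*>0$, and that its other values lie in $[\sigma_*,\sigma^*]$. Select $N\ge1$ gaps of $\mathbb S$, each of length at least $\ell$, with total length $1-m$. For $0<\delta\le\ell$, put*
$$\mathbb T=(\mathbb S+[0,\delta])\cap[0,1],\qquad R=\frac{\sigma_*}{3}\min(\ell,\delta N)^{1/2},\qquad h(x)=\big||x|-R\big|.$$
*Then $d_H(\mathbb S,\mathbb T)\le\delta$ and*
$$V_{\mathbb S}(0)-V_{\mathbb T}(0)\ge\frac{\sigma_*}{4}\min(\ell,\delta N)^{1/2}-\sigma^*\sqrt m.$$

*Proof.* Take any control on $\mathbb S$. Let $B$ be the event that it uses nonzero noise on some selected gap. The event that $(s,s')$ is the first such gap belongs to $\mathcal F_s$. On that event, since $|X|$ is a submartingale,
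$$E[|X(1)|\mid\mathcal F_s]\ge E[|X(s')|\mid\mathcal F_s]\ge\sigma_*\sqrt{2\ell/\pi}\ge2R.$$
Thus $E[h(X(1))\mathbf 1_B]\ge R\,\mathbb P(B)$. Let $Z$ be the stochastic integral of $b(u)$ over the complement of the selected gaps, so that $EZ^2\le(\sigma^*)^2m$. Outside $B$, we have $X(1)=Z$ and $h(X(1))\ge R-|Z|$. It follows that $V_{\mathbb S}(0)\ge R-\sigma^*\sqrt m$.

On $\mathbb T$, each selected gap $(s,s')$ provides a window $[s,s+\delta)$ of right-dense points. Use noise $\sigma_*$ in these windows until $|X|$ reaches $R$, and no noise at other times. This is a control on $\mathbb T$. The state is a time-changed Brownian motion with available clock $\sigma_*^2\delta N\ge9R^2$, stopped on leaving $(-R,R)$. The mean exit time is $R^2$, so exit fails with probability at most $1/9$. The cost is zero after exit and at most $R$ otherwise. Hence $V_{\mathbb T}(0)\le R/9$, and the assertion follows from $8/27>1/4$. $\square$

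Treating $R$ as a second state variable gives a single problem satisfying (H):
$$\Delta X_1=u\,\Delta W,\qquad\Delta X_2=0,\qquad U=\{0,1\},\qquad r=0,\qquad h(x)=\big||x_1|-x_2\big|.\tag{17}$$

**Theorem 3.** *For problem (17), the following hold.*

*(i) Let $\mathbb S=\{0,1/n,\dots,1\}$ and $0<\delta\le1/n$. Then*
$$\tfrac14\min(1/n,\delta n)^{1/2}\le\sup_{d_H(\mathbb S,\mathbb T)\le\delta}\|V_{\mathbb S}-V_{\mathbb T}\|_\infty\le C\min(1/n,\delta n)^{1/2}.$$
*At $\delta=n^{-2}$ the left side is $\delta^{1/4}/4$. Thus the exponent $1/4$ in Theorem 1 is optimal.*

*(ii) For each $D\in(0,1)$ there are a time scale $\mathbb S$ with $N_{\mathbb S}(\ell)=O(\ell^{-D})$ and time scales $\mathbb T_j\to\mathbb S$ such that*
$$\|V_{\mathbb S}-V_{\mathbb T_j}\|_\infty\ge\tfrac18\,d_H(\mathbb S,\mathbb T_j)^{1/(2+2D)}>0.$$

*Proof.* The lower bound in (i) is Proposition 4 with $N=n$, $\ell=1/n$ and $m=0$. The upper bound follows from (15), taking $\ell=1/n$ or $\ell\downarrow0$.

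For (ii), put $\ell_0=1/2$. Choose $\ell_1,\ell_2,\dots>0$ successively so that $N_j=\lceil\ell_j^{-D}\rceil$ satisfies $N_j\ell_j\le\ell_{j-1}/128$. This is possible because $D<1$. Let $\mathbb S$ have one initial gap of length $1-\sum_{j\ge1}N_j\ell_j$. Follow it by $N_1$ adjacent gaps of length $\ell_1$, then $N_2$ of length $\ell_2$, and so on, accumulating at $1$. The $\ell_j$ decrease at least geometrically, so $N_{\mathbb S}(\ell)=O(\ell^{-D})$.

Apply Proposition 4 to the initial gap and the first $j$ blocks, with $\ell=\ell_j$ and $\delta=\ell_j^{1+D}$. Then $\delta N\ge\ell_j$ and $m\le\ell_j/64$. The values differ by at least $\sqrt{\ell_j}/8=\delta^{1/(2+2D)}/8$. $\square$

The second example concerns Theorem 2.

**Proposition 5.** *Suppose that $\sigma$ attains a minimum $\sigma_->0$ and a maximum $\sigma_+>\sigma_-$. There are $A,c_0>0$ such that, for all small $\delta>0$, the choices $h(x)=\sqrt\delta\cos(x/\sqrt\delta)$ and $\mathbb T=[0,1-A\delta]\cup\{1\}$ give*
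$$V_{\mathbb T}(0)-V_{[0,1]}(0)\ge c_0\sqrt\delta.$$

*Proof.* The last Gaussian step on $\mathbb T$ damps the cosine, so $V_{\mathbb T}(0)\ge-\sqrt\delta\,e^{-A\sigma_-^2/2}$.

On $[0,1]$, use $\sigma_-$ until time $1-\delta$, and put $\phi=\cos(X(1-\delta)/\sqrt\delta)$. Afterwards use $\sigma_-$ if $\phi<0$ and $\sigma_+$ otherwise. With $\lambda_\pm=e^{-\sigma_\pm^2/2}$, the cost is
$$\frac{\sqrt\delta}{2}\big[(\lambda_-+\lambda_+)E\phi-(\lambda_--\lambda_+)E|\phi|\big].$$
Here $E|\phi|\ge E\phi^2\ge1/2$, and $E\phi\to0$ as $\delta\to0$. For small $\delta$, the cost is thus at most $-(\lambda_--\lambda_+)\sqrt\delta/5$. Take $c_0=(\lambda_--\lambda_+)/10$, and choose $A$ with $e^{-A\sigma_-^2/2}\le c_0$. $\square$

**Remark 3.** The choice $U=[1,2]$, $b(u)=u$ satisfies both (C) and (E), and the terminal costs above are $1$-Lipschitz. Hence the exponent $1/2$ in Theorem 2 cannot be increased in either case. We do not know whether the logarithm under (E) can be removed.

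Together, these results determine the exponent for every driftless system with finitely many constant diffusion matrices and no running cost.

**Corollary 1.** *Let $U$ be finite, $a=0$, $r=0$ and $b=b(u)$. Suppose that the matrices $\Sigma_u=b(u)b(u)^\top$ are not all equal. Let $\beta^*$ be the supremum of the exponents $\beta$ for which a bound*
$$\|V_{\mathbb S}-V_{\mathbb T}\|_\infty\le C_\beta\,d_H(\mathbb S,\mathbb T)^\beta$$
*holds for all time scales and all $1$-Lipschitz $h$. Then $\beta^*=1/2$ if all the $\Sigma_u$ have the same range, and $\beta^*=1/4$ otherwise.*

*Proof.* Let $e$ be a unit vector. A terminal cost depending only on $e\cdot x$ gives the scalar problem with $\sigma(u)^2=e\cdot\Sigma_ue$.

If the ranges differ, choose $e$ in the kernel of one $\Sigma_u$ but not of all. Proposition 4, applied to uniform grids with $\delta=n^{-2}$, gives $\beta^*\le1/4$. Theorem 1 gives equality.

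If the ranges agree, the state remains in a translate of the common range. On that affine space (E) holds, so Theorem 2 gives $\beta^*\ge1/2$. Choose $e$ such that $e\cdot\Sigma_ue$ is not constant in $u$. None of these numbers vanishes, because the kernels agree. Proposition 5 then gives $\beta^*\le1/2$. $\square$
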